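\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=1.00in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\abs[1]{\left|#1\right|}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{frontmatter}
\title{Parity Facets of Diameter Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The diameter polytope of a binary program is the convex hull of all pairs of feasible solutions, together with variables that bound their overlap.
Cameron, Charmot, and Pulaj found its dimension and three families of its facets, assuming the existence of disjoint feasible solutions.
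In this article, we remove that assumption and determine the facets that come next.
Call a set of overlap variables critical if it is minimal among the sets that occur in facets outside the three families.
For every feasible binary program, we show that critical sets have even size, and we give a complete and irredundant description of their facets by parity inequalities.
This classifies all facets with at most two overlap variables and characterizes the programs for which the three families are complete.
Finally, we obtain explicit new facets for the linear ordering problem on $n\geq 4$ items and the symmetric traveling salesman problem on $n\geq 5$ cities, and we show that there are none for smaller $n$.
\end{abstract}

\begin{keyword}
\texttt{diameter polytope, facets, linear ordering problem, parity, traveling salesman problem}
\MSC[2020] 52B05 \sep 52B12 \sep 90C09 \sep 90C27 \sep 90C57
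\end{keyword}
\end{frontmatter}

\section{Introduction}
A binary program can have far too many optimal solutions to list, and it is then useful to know how different two of them can be.
For this purpose, Cameron, Charmot, and Pulaj~\cite{CCP} introduced a program with two feasible solutions $x,y$ and binary overlap variables $z_i\geq x_i+y_i-1$, and they studied the underlying \emph{diameter polytope}.
Their main result~\cite[Theorems 2.11--2.13]{CCP} assumes that every feasible solution is disjoint from some feasible solution.
It gives three families of facets: those inherited from the given program, the bounds on $z$, and the overlap constraints.
We call these facets \emph{basic}.
The assumption is restrictive; for instance, it fails for every non-trivial set cover problem.
Moreover, the result does not say when other facets exist or what they look like.

In this article, we address both questions for an arbitrary feasible binary program.
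In Sections~\ref{subsec:dim} and~\ref{subsec:basic}, we remove the disjointness assumption and show that the basic facets are exactly the facets with at most one overlap variable.
Our main result is Theorem~\ref{thm:main} in Section~\ref{subsec:parity}.
It concerns the minimal sets $I$ of overlap variables that occur in a non-basic facet.
Every such set has even size, and its facets correspond bijectively, up to exchanging $x$ and $y$, to pairs of certain extreme affine bounds on the parity of $\sum_{i\in I}x_i$.
In Section~\ref{subsec:complete}, we deduce a necessary and sufficient condition for all facets to be basic.
Finally, we treat the linear ordering problem (Section~\ref{sec:lop}), where completeness of the basic facets was left undecided in~\cite{CCP} for $n\geq 4$, and the symmetric traveling salesman problem (Section~\ref{sec:tsp}), where further facets were proposed as future research.

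Several earlier works are related to ours.
The complexity of optimizing over pairs of solutions with overlap costs is studied in~\cite{Iwamasa,Lendl}.
Matroid intersection~\cite{Edmonds} and its extension to unimodular systems~\cite{Danilov} give sufficient conditions for two integral polytopes to have an integral intersection; Corollary~\ref{cor:tu} is essentially a result of that theory.
For bilinear functions on a cube, exactness of the standard linearization is characterized by a parity condition on cycles~\cite{Boland,Misener}.
In our setting the products $x_iy_i$ form no cycles, and the difficulty comes from the constraints of the program.

We also use two known ideas.
Lemma~\ref{lem:vertex} is modeled on the theorem of Gomory and Camion that a minimally non-totally unimodular $\{0,\pm1\}$-matrix has determinant $\pm2$, so that all entries of its inverse are $\pm\frac12$~\cite{Camion}.
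For $\abs{I}=2$, our inequalities combine the four-cycle inequalities of~\cite{Fine,Padberg} with linear bounds on a single product of variables, which are studied for particular programs in~\cite{Buchheim}.

\section{The Diameter Polytope of a Binary Program}\label{sec:general}
Let $S\subseteq\{0,1\}^n$ be the set of feasible solutions of a binary program, and let $P:=\conv S$.
We assume only that $S\neq\emptyset$.
With $e$ denoting the all ones vector, the \emph{diameter polytope} is
\[
D:=\conv\left\{x\oplus y\oplus z\colon x,y\in S,\ z\in\{0,1\}^n,\ x+y-z\leq e\right\}.
\]
For $I\subseteq[n]:=\{1,\ldots,n\}$, we write $x_I$ for the restriction of $x$ to $I$ and $x(I):=\sum_{i\in I}x_i$.
The projection of $D$ onto the coordinates $x\oplus y\oplus z_I$ is denoted by $D_I$.
The $i$th unit vector is $e_i$, and $\lin Q$ is the linear space parallel to the affine hull $\aff Q$ of a polytope $Q$.
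Facets are understood to be non-empty.

It is convenient to use the affine functions
\[
d_i:=x_i+y_i-1\qquad\text{and}\qquad\delta_i:=2z_i-d_i .
\]
The two inequalities $z_i\geq0$ and $x_i+y_i-z_i\leq1$ together say that $\delta_i\geq\abs{d_i}$.
Hence, $D_I$ is contained in
\[
R_I:=\left\{x\oplus y\oplus z_I\colon x,y\in P,\ \text{and}\ \delta_i\geq\abs{d_i},\ z_i\leq1\ \text{for all}\ i\in I\right\}.
\]
The following lemma describes $D_I$ itself. We write convex combinations as expectations.

\begin{lemma}\label{lem:coupling}
A point $x\oplus y\oplus z_I$ lies in $D_I$ if and only if $z_I\leq e$ and there is a random pair $(X,Y)\in S\times S$ with mean $(x,y)$ such that $\mathbb{E}\abs{d_i(X,Y)}\leq\delta_i$ for all $i\in I$.
\end{lemma}
\begin{proof}
For a fixed pair $(X,Y)\in S\times S$, the convex hull of the feasible vectors $z$ is the box $X_iY_i\leq z_i\leq1$, that is, $\abs{d_i(X,Y)}\leq\delta_i\leq2-d_i(X,Y)$.
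Averaging these boxes over a distribution with mean $(x,y)$ gives the box $\mathbb{E}\abs{d_i(X,Y)}\leq\delta_i\leq2-d_i(x,y)$, whose upper bounds say that $z_i\leq1$.
\end{proof}

\subsection{The Dimension of the Diameter Polytope}\label{subsec:dim}
Let $N$ be the set of indices $i$ such that $x_i=1$ for all $x\in S$.
We call an index $i$ \emph{free} if $x_i$ is not constant on $S$.
The next result extends~\cite[Corollaries 2.8 and 2.9]{CCP} to all feasible programs.

\begin{theorem}\label{thm:dim}
We have $\lin D=\lin P\oplus\lin P\oplus\{z\in\mathbb{R}^n\colon z_N=0\}$. Hence,
\[
\dim D=2\dim P+n-\abs{N}.
\]
\end{theorem}
\begin{proof}
One inclusion holds since $x,y\in P$ and $z_N=e$ on $D$.
For the other, note that $D$ contains $P\times P\times\{e\}$.
Also, if $i\notin N$, then some $x\in S$ has $x_i=0$, and $D$ contains both $x\oplus x\oplus e$ and $x\oplus x\oplus(e-e_i)$.
\end{proof}

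\subsection{Basic Facets of the Diameter Polytope}\label{subsec:basic}
The \emph{support} of a facet of $D$ is the set of all $i\notin N$ such that $z_i$ has a non-zero coefficient in a defining inequality.
By Theorem~\ref{thm:dim}, no valid equation involves these variables, so the support does not depend on the inequality chosen.
The following lemma identifies the facets of $D$ whose support is contained in $I$ with the facets of $D_I$.

\begin{lemma}\label{lem:lift}
An inequality in the variables $x\oplus y\oplus z_I$ defines a facet of $D$ if and only if it defines a facet of $D_I$.
\end{lemma}
\begin{proof}
Validity is the same for both polytopes.
Let a valid inequality define the face $H$ of $D$, and let $H_I$ be the projection of $H$, which is the corresponding face of $D_I$.
By Theorem~\ref{thm:dim}, the kernel of the projection on $\lin D$ is spanned by the unit directions of the $z_j$ with $j\notin I\cup N$.
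Thus, the codimension of $H_I$ is at most that of $H$, with equality if $\lin H$ contains these directions.
In particular, if $H$ is a facet, then so is the proper face $H_I$.

Conversely, let $H_I$ be a facet and $j\notin I\cup N$.
Some vertex of $H$ has $x_jy_j=0$; otherwise, $j$ is free and $H_I$ satisfies the two independent equations $x_j=1$ and $y_j=1$.
At that vertex, $z_j$ can be changed without leaving $H$, and the result follows.
\end{proof}

\begin{theorem}\label{thm:basic}
The facets of $D$ whose support has at most one element are exactly those defined by
\begin{enumerate}[(a)]
\item $a^Tx\leq a_0$ and $a^Ty\leq a_0$, where $a^Tx\leq a_0$ defines a facet of $P$,
\item $z_i\geq0$ and $z_i\leq1$, where $i\notin N$,
\item $x_i+y_i-z_i\leq1$, where $i$ is free.
\end{enumerate}
\end{theorem}
\begin{proof}
We use Lemma~\ref{lem:lift}.
The facets of $D_\emptyset=P\times P$ are those in (a).

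Now, fix $i\notin N$ and $x,y\in P$.
Write $x$ and $y$ as the means of $S$-valued step functions $X$ and $Y$ on $[0,1)$, with the steps ordered so that $X_i=1$ exactly on $[0,x_i)$ and $Y_i=1$ exactly on $[1-y_i,1)$.
Then, $d_i(X,Y)$ does not take both signs, so $\mathbb{E}\abs{d_i(X,Y)}=\abs{d_i(x,y)}$.
By Lemma~\ref{lem:coupling}, $D_{\{i\}}$ is given by $x,y\in P$ and $\max\{0,d_i\}\leq z_i\leq1$.
If $i$ is not free, then $d_i=-1$ and $D_{\{i\}}=P\times P\times[0,1]$.
If $i$ is free, then $d_i$ takes both signs on the relative interior of $P\times P$, so each of $z_i=0$, $z_i=d_i$, and $z_i=1$ gives a facet.
\end{proof}

From now on, the \emph{basic} facets are those in Theorem~\ref{thm:basic}.

\subsection{Parity Facets of the Diameter Polytope}\label{subsec:parity}
We organize the remaining facets by their supports.

\begin{definition}
A set $I\subseteq[n]$ is \emph{exact} if every facet of $D$ whose support is contained in $I$ is basic.
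A set is \emph{critical} if it is not exact but all of its proper subsets are.
\end{definition}

Thus, the critical sets are the inclusion-minimal supports of non-basic facets.
To study them, define
\[
W_J:=\left\{(x,y)\in P\times P\colon d_j=0\ \text{for all}\ j\in J\right\}.
\]
An \emph{$I$-cell} is a polytope obtained from $P\times P$ by imposing one of $d_i\geq0$ and $d_i\leq0$ for each $i\in I$.
Every vertex of an $I$-cell is a vertex of $W_J$, where $J$ is the set of $i\in I$ with $d_i=0$ at that vertex, since $W_J$ is contained in the cell near that point.
We regard the empty polytope as integral.

\begin{lemma}\label{lem:exact}
The following are equivalent: (i) $I$ is exact; (ii) $D_I=R_I$; (iii) $W_J$ is integral for all $J\subseteq I$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:dim}, we have $D_I\subseteq R_I\subseteq\aff D_I$.
Hence, (i) and (ii) are equivalent by Lemma~\ref{lem:lift} and Theorem~\ref{thm:basic}.

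Suppose that (i) holds, and let $J\subseteq I$ and $(x,y)\in W_J$.
Then, $J$ is exact, so $x\oplus y\oplus0\in R_J=D_J$.
At this point $\delta_J=0$, so Lemma~\ref{lem:coupling} writes $(x,y)$ as a mean of integral points of $W_J$.
Conversely, if (iii) holds, then every $I$-cell is integral.
Write any $(x,y)\in P\times P$ as a mean of vertices $(X,Y)$ of a single cell.
Then, $\mathbb{E}\abs{d_i(X,Y)}=\abs{d_i(x,y)}$ for all $i\in I$, and Lemma~\ref{lem:coupling} gives (ii).
\end{proof}

Hence, if $I$ is critical, then $W_I$ has a non-integral vertex, while $W_J$ is integral for every proper subset $J$ of $I$.
The next lemma shows that such vertices have a rigid structure.
For $x\in S$, let $\pi_I(x)\in\{0,1\}$ be the residue of $x(I)$ modulo $2$.

\begin{lemma}\label{lem:vertex}
Let $I$ be critical, and let $(p,q)$ be a non-integral vertex of $W_I$.
Let $F$ and $G$ be the smallest faces of $P$ that contain $p$ and $q$, respectively.
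Then, the following hold:
\begin{enumerate}[(a)]
\item Each $t\in\mathbb{R}^I$ has a unique decomposition $t=(u+v)_I$ with $u\in\lin F$ and $v\in\lin G$.
\item If $(u^i,v^i)$ is the decomposition of $e_i$, then both points $(p,q)\pm(u^i,v^i)$ lie in $S\times S$.
\item We have $p_I=q_I=\frac12e$ and $\dim F=\dim G=\frac12\abs{I}$.
\item If $t$ in (a) is integral, then every entry of $u_I$ and $v_I$ lies in $\frac12t(I)+\mathbb{Z}$.
\item The function $\pi_I$ is constant on $S\cap F$ and on $S\cap G$, and the two constants differ.
\end{enumerate}
\end{lemma}
\begin{proof}
The point $(p,q)$ lies in the relative interior of the face $F\times G$ of $P\times P$.
Therefore, for $J\subseteq I$, it is a vertex of $W_J$ if and only if the map $(u,v)\mapsto(u+v)_J$ is injective on $\lin F\times\lin G$.
This holds for $J=I$.
If that map were not onto $\mathbb{R}^I$, then some coordinate $i$ of it would be a linear combination of the others, and $(p,q)$ would be a vertex of the integral polytope $W_{I\setminus\{i\}}$.
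This proves (a).

Fix $i\in I$.
By (a), the face $W_{I\setminus\{i\}}\cap(F\times G)$ of $W_{I\setminus\{i\}}$ is a segment of the line $(p,q)+\theta(u^i,v^i)$, with $\theta=0$ in its interior.
Its endpoints are integral.
On this line $d_i=\theta$, and $d_i\in\{-1,0,1\}$ on $S\times S$, so the endpoints are at $\theta=\pm1$.
This proves (b).

At these endpoints, $x_i=y_i=1$ and $x_i=y_i=0$, respectively.
Hence, $p_i=q_i=u^i_i=v^i_i=\frac12$ for every $i\in I$.
By (a), the linear map $t\mapsto u_I$ is a projection of $\mathbb{R}^I$ of rank $\dim F$.
The rank of a projection equals its trace, which is $\sum_{i\in I}u^i_i=\frac12\abs{I}$.
Since $\dim F+\dim G=\abs{I}$, we obtain (c).

By (b) and (c), all entries of $u^i_I$ and $v^i_I$ are $\pm\frac12$, and (d) follows by linearity.

Finally, if $x,x'\in S\cap F$, then $t=(x-x')_I$ has $v=0$, so $t(I)$ is even by (d).
The same argument applies to $G$.
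The constants differ because $(p+u^i)(I)+(q+v^i)(I)=\abs{I}+1$, which is odd by (c).
\end{proof}

We now define the inequalities of the main theorem.
All affine functions of $x$ are regarded as functions on $\aff P$.

\begin{definition}
A \emph{lower function} for $I$ is an affine function $\alpha$ such that $\alpha\leq\pi_I$ on $S$, with equality on a set that affinely spans $\aff P$.
An \emph{upper function} $\beta$ is defined in the same way with $\beta\geq\pi_I$.
Let $\mathcal{A}_I$ be the set of lower functions with $\alpha(p)=1$ for some $p\in P$ such that $p_I=\frac12e$.
Let $\mathcal{B}_I$ be the set of upper functions with $\beta(q)=0$ for some $q\in P$ such that $q_I=\frac12e$.
\end{definition}

These functions are the affine pieces of the convex and concave envelopes of $\pi_I$, so they involve only one copy of the given program.
The lower functions are the vertices of the pointed polyhedron of all affine $\alpha$ with $\alpha\leq\pi_I$ on $S$, whose recession cone consists of functions that are non-positive on $P$.
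Hence, they are finite in number, and every member of that polyhedron is bounded above on $P$ by a convex combination of them.
The symmetric statement holds for upper functions.

\begin{theorem}\label{thm:main}
Let $I$ be a critical set of a feasible binary program.
Then, $\abs{I}$ is even, and the facets of $D$ with support $I$ are exactly those defined by
\begin{equation}\label{eq:parity}
\begin{split}
\alpha(x)-\beta(y)&\leq\sum_{i\in I}\left(1-x_i-y_i+2z_i\right),\\
\alpha(y)-\beta(x)&\leq\sum_{i\in I}\left(1-x_i-y_i+2z_i\right),
\end{split}
\end{equation}
where $\alpha\in\mathcal{A}_I$ and $\beta\in\mathcal{B}_I$.
These $2\abs{\mathcal{A}_I}\abs{\mathcal{B}_I}$ facets are distinct.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:vertex}(c), $\abs{I}$ is even.
The right side of~\eqref{eq:parity} is $\delta(I)$.
At every vertex of $D$,
\[
\delta(I)\geq\abs{x(I)+y(I)-\abs{I}}\geq\abs{\pi_I(x)-\pi_I(y)},
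\]
so the inequalities are valid.
In Steps 1--3, we show that every point $\hat{x}\oplus\hat{y}\oplus\hat{z}_I\in R_I\setminus D_I$ violates one of them.
In Step 4, we show that each of them defines its own facet of $D_I$.
The theorem then follows from Lemma~\ref{lem:lift}.

\emph{Step 1: separation.}
Let $\hat\delta_i$ be the value of $\delta_i$ at the given point.
By Lemma~\ref{lem:coupling}, $(\hat x,\hat y,\hat\delta_I)$ lies outside the polyhedron
\[
\conv\left\{\left(x,y,(\abs{d_i})_{i\in I}\right)\colon x,y\in S\right\}+\left(\{0\}\times\{0\}\times\mathbb{R}^I_{\geq0}\right).
\]
Hence, there are an affine function $\phi(x,y)$ and weights $w_i\geq0$ such that
\begin{equation}\label{eq:separate}
\phi\leq\sum_{i\in I}w_i\abs{d_i}\ \text{on}\ S\times S
\qquad\text{and}\qquad
\phi(\hat x,\hat y)>\sum_{i\in I}w_i\hat\delta_i .
\end{equation}
Since $\hat\delta_i\geq\abs{d_i(\hat x,\hat y)}$, the function $\phi-\sum_{i\in I}w_i\abs{d_i}$ has a positive maximum on $P\times P$, and we scale so that this maximum is $1$.
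The function is affine on each $I$-cell, so the maximum is attained at a vertex $(p,q)$ of a cell.
This vertex is not integral by~\eqref{eq:separate}, and since $I$ is critical, it is a vertex of $W_I$.
In particular, $\phi(p,q)=1$.
Let $F$, $G$, $u^i$, and $v^i$ be as in Lemma~\ref{lem:vertex}.
Exchanging $x$ and $y$ if necessary, we may assume that $\pi_I=1$ on $S\cap F$ and $\pi_I=0$ on $S\cap G$.

\emph{Step 2: equal weights.}
Set $\lambda_i:=\phi(p+u^i,q+v^i)-1$.
Applying~\eqref{eq:separate} to the two points $(p,q)\pm(u^i,v^i)$ gives $1+\abs{\lambda_i}\leq w_i$.
Therefore, $\psi:=\phi-\sum_{i\in I}\lambda_id_i$ satisfies
\begin{equation}\label{eq:violate}
\psi(\hat x,\hat y)>\sum_{i\in I}\left(w_i-\abs{\lambda_i}\right)\hat\delta_i\geq\hat\delta(I).
\end{equation}
Moreover, $\psi=1$ at $(p,q)$ and at each point $(p+u^i,q+v^i)$.
These points affinely span $F\times G$, so $\psi=1$ on $F\times G$.
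Thus, we can write $\psi(x,y)=\alpha(x)-\beta(y)$, where $\alpha$ and $\beta$ are affine, $\alpha=1$ on $F$, and $\beta=0$ on $G$.
Since $\psi=\phi$ on $W_I$, we also have $\psi\leq1$ on $W_I$, and $\psi\leq0$ at the integral vertices of $W_I$.

\emph{Step 3: parity.}
We claim that $\alpha\leq\pi_I\leq\beta$ on $S$.
Fix $j\in I$ and $x\in S$, and let $(u,v)$ be the decomposition of $(x-p)_I$.
For small $\epsilon>0$, set
\[
x':=p+\epsilon(x-p-u)=(1-\epsilon)\left(p-\tfrac{\epsilon}{1-\epsilon}u\right)+\epsilon x,
\qquad
y':=q-\epsilon v .
\]
Then, $x'\in P$, $y'\in G$, and $(x'+y')_I=e$, so $(x',y')\in W_I$.
Write this point as a convex combination of vertices of $W_I$, and let $\tau$ be the total weight of the integral ones.
By Step 2,
\[
1+\epsilon\left(\alpha(x)-1\right)=\psi(x',y')\leq1-\tau .
\]
By Lemma~\ref{lem:vertex}(c), \emph{every} non-integral vertex of $W_I$ has $y_j=\frac12$.
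Hence, $\epsilon\abs{v_j}=\abs{y'_j-\frac12}\leq\frac12\tau$, and we obtain
\[
\alpha(x)\leq1-2\abs{v_j}.
\]
This gives $\alpha(x)\leq\pi_I(x)$ when $\pi_I(x)=1$.
When $\pi_I(x)=0$, choose $\bar x\in S\cap F$.
Since $\bar x-p\in\lin F$, the decomposition of $(x-\bar x)_I$ has the same second component $v$.
As $(x-\bar x)(I)$ is odd, Lemma~\ref{lem:vertex}(d) gives $\abs{v_j}\geq\frac12$, so $\alpha(x)\leq0$.

Similarly, let $y\in S$, and let $(u,v)$ be the decomposition of $(y-q)_I$.
The point $\left(p-\epsilon u,\ q+\epsilon(y-q-v)\right)$ lies in $W_I$ and has $\psi=1-\epsilon\beta(y)$.
The same argument gives $\beta(y)\geq2\abs{u_j}$, and comparison with a vertex of $G$ gives $\abs{u_j}\geq\frac12$ when $\pi_I(y)=1$.
This proves the claim.

Consequently, $\alpha$ is bounded above on $P$ by a convex combination of lower functions with positive weights.
Each of these is at most $1$ on $P$, and $\alpha(p)=1$, so each equals $1$ at $p$ and belongs to $\mathcal{A}_I$.
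One of them is at least $\alpha$ at $\hat x$.
Likewise, some member of $\mathcal{B}_I$ is at most $\beta$ at $\hat y$.
By~\eqref{eq:violate}, the given point violates~\eqref{eq:parity}.
Therefore, $D_I$ is described by~\eqref{eq:parity} together with the constraints of $R_I$.

\emph{Step 4: irredundancy.}
Now, let $\alpha\in\mathcal{A}_I$ and $\beta\in\mathcal{B}_I$ be arbitrary, with points $p$ and $q$ as in the definition of these sets.
Let $\bar p$ be the barycenter of $\{x\in S\colon\alpha(x)=\pi_I(x)\}$.
This set spans $\aff P$, so $\bar p$ lies in the relative interior of $P$, and $\alpha'(\bar p)<\alpha(\bar p)$ for every other lower function $\alpha'$.
Also, $\alpha'(p)\leq1=\alpha(p)$.
Hence, for $0<\epsilon<1$, the point $x:=(1-\epsilon)p+\epsilon\bar p$ lies in the relative interior of $P$, and $\alpha$ is the unique largest lower function at $x$.
Define $y$ from $q$ and $\beta$ in the same way, and choose $z_I$ so that
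\[
\delta_i=\frac{\alpha(x)-\beta(y)}{\abs{I}}\quad\text{for all}\ i\in I.
\]
As $\epsilon\to0$, we have $d_i\to0$, $\delta_i\to1/\abs{I}$, and $z_i\to1/(2\abs{I})$.
Thus, for small $\epsilon$, the point lies in the relative interior of $R_I$.
In the first line of~\eqref{eq:parity}, the inequality for $(\alpha,\beta)$ is tight and all others are strict.
The inequalities in the second line are strict because
\[
\alpha'(y)-\beta'(x)\leq\beta(y)-\alpha(x)<0<\delta(I)
\]
for all lower functions $\alpha'$ and upper functions $\beta'$.
So, exactly one inequality in the description of $D_I$ is tight at this point.
It is not a valid equation, since the indices in $I$ are free.
Hence, it defines a facet, and no other inequality in~\eqref{eq:parity} defines the same one.
\end{proof}

For two indices, no hypothesis on $I$ is needed.
Together with Theorem~\ref{thm:basic}, the following corollary lists all facets with at most two overlap variables.

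\begin{corollary}\label{cor:two}
Let $i\neq j$. Up to exchanging $x$ and $y$, the facets of $D$ with support $\{i,j\}$ are exactly those defined by
\begin{equation}\label{eq:two}
x_i+x_j-g(x)+h(y)-z_i-z_j\leq1,
\end{equation}
where $g$ and $h$ are affine functions such that
\begin{enumerate}[(a)]
\item $h(x)\leq x_ix_j\leq g(x)$ on $S$, and each bound is tight on a set that affinely spans $\aff P$,
\item $g(p)=0$ and $h(q)=\frac12$ for some $p,q\in P$ with $p_i=p_j=q_i=q_j=\frac12$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $I=\{i,j\}$, we have $\pi_I(x)=x_i+x_j-2x_ix_j$.
So, (a) and (b) say that $\alpha=x_i+x_j-2g$ lies in $\mathcal{A}_I$ and $\beta=x_i+x_j-2h$ lies in $\mathcal{B}_I$, and the first line of~\eqref{eq:parity} becomes~\eqref{eq:two}.
If $I$ is not exact, then it is critical by Theorem~\ref{thm:basic}, and Theorem~\ref{thm:main} applies.
If $I$ is exact, then no facet has support $I$.
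In that case no pair $g,h$ exists, since the valid inequality~\eqref{eq:two} would cut off $p\oplus q\oplus0\in R_I$.
\end{proof}

\subsection{Completeness of the Basic Facets}\label{subsec:complete}
Next, we show that the existence of a non-basic facet can be read from the faces of $P$.

\begin{definition}
Let $\abs{I}$ be even.
A \emph{parity obstruction} on $I$ is a pair of faces $F,G$ of $P$, each containing a point equal to $\frac12e$ on $I$, such that $x(I)$ is odd at every vertex of $F$ and even at every vertex of $G$.
\end{definition}

\begin{theorem}\label{thm:complete}
A set is exact if and only if none of its subsets carries a parity obstruction.
In particular, all facets of $D$ are basic if and only if $P$ has no parity obstruction.
\end{theorem}
\begin{proof}
A set that is not exact contains a critical set, which carries an obstruction by Lemma~\ref{lem:vertex}(c) and (e).
Conversely, let $F,G$ be an obstruction on $I$.
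Then, $W_I\cap(F\times G)$ is a non-empty face of $W_I$.
An integral point of this face would have $x(I)+y(I)=\abs{I}$, with the left side odd and the right side even.
So, $W_I$ is not integral, and no superset of $I$ is exact by Lemma~\ref{lem:exact}.
\end{proof}

By Lemma~\ref{lem:vertex}(c), it suffices to check faces of dimension $\frac12\abs{I}$.
For instance, $\{i,j\}$ is critical if and only if $P$ has edges with directions $r$ and $r'$ such that $r_ir_j<0<r'_ir'_j$.

The criterion gives a short proof of a sufficient condition that we use below; compare~\cite{Danilov,Edmonds}.
The \emph{edge matrix} of $P$ has one column $x-x'$ for each pair of adjacent vertices $x,x'$.

\begin{corollary}\label{cor:tu}
If the rows of the edge matrix indexed by $J$ form a totally unimodular matrix, then $J$ is exact.
\end{corollary}
\begin{proof}
Suppose that $F,G$ is an obstruction on $I\subseteq J$.
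By the theorem of Ghouila-Houri~\cite{Ghouila}, there is a $\sigma\in\{\pm1\}^I$ with $\abs{\sigma^Tr_I}\leq1$ for every column $r$.
For an edge of $F$ or $G$, the number $\sigma^Tr_I$ is even and therefore zero.
Hence, $\sigma^Tx_I=\frac12\sigma(I)$ on both faces.
Since $\sigma^Tx_I\equiv x(I)\pmod 2$ on $S$, the two faces have the same parity, a contradiction.
\end{proof}

In particular, all facets are basic when $S$ is the set of bases of a matroid, since the edge directions then have the form $e_i-e_j$.

Critical sets of size two appear in Sections~\ref{sec:lop} and~\ref{sec:tsp}.
The next result shows that every larger even size occurs, and that Theorem~\ref{thm:complete} cannot be restricted to sets of bounded size.

\begin{proposition}\label{prop:sharp}
For every even $m\geq4$, there is a binary program with $5m$ variables and $m+1$ constraints whose smallest critical set has size $m$.
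\end{proposition}
\begin{proof}
Split the variables into blocks $B_1,\ldots,B_m$ of size five, and set $s_t:=x(B_t)$ and $\bar s_t:=5-s_t$.
The constraints are
\begin{gather*}
C_0\colon s_m+s_1+s_2\geq3,\qquad C_1\colon s_1+s_2\geq1,\qquad C_t\colon\bar s_t+s_{t+1}\geq1\quad(2\leq t\leq m-2),\\
C_{m-1}\colon\bar s_{m-1}+\bar s_m\geq1,\qquad C_m\colon s_m+s_1\geq1 .
\end{gather*}
Consider the relaxation with $0\leq x\leq e$.
A constraint containing $s_t$ and one containing $\bar s_t$ cannot both be tight, since their right sides sum to at most $4$.
Nor can $C_1$ and $C_m$, because of $C_0$.
If $C_0$ is tight together with $C_1$ or $C_m$, then its equation can be replaced by $s_m=2$ or $s_2=2$, respectively.
Hence, the affine hull of every face is obtained by fixing some variables to $0$ or $1$ and imposing equations on disjoint sets of variables, with coefficients $\pm1$ and integral right sides.

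It follows that the relaxation is integral and that each column of the edge matrix has at most two non-zero entries.
Two such entries in the same block have product $-1$.
Two in different blocks lie in cyclically consecutive blocks or in $B_m$ and $B_2$.
Their product depends only on the pair of blocks, and it is $-1$ for each pair among $B_m,B_1,B_2$.

A set $J$ with $\abs{J}\leq m-2$ misses one of $B_2,\ldots,B_m$.
On the remaining blocks, these pairs form no cycle other than possibly the triangle $B_m,B_1,B_2$.
So, after negating the rows of suitable blocks, each column has at most one $1$ and at most one $-1$ in the rows $J$.
Such a matrix is totally unimodular, and $J$ is exact by Corollary~\ref{cor:tu}.
Since critical sets have even size, they all have size at least $m$.

Finally, let $I$ index one variable $\xi_t$ from each block.
For $t\in[m]$, the left side of $C_t$ is a sum of ten terms of the form $x_i$ or $1-x_i$.
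Let $F$ be the face on which, for each even $t\in[m]$, $C_t$ is tight and its eight terms with $i\notin I$ vanish.
Define $G$ in the same way with odd $t$.
In both cases, these conditions imply the other constraints, as each of those has a summand $s_t$ or $\bar s_t$ that is at least $4$.
Thus, $F$ is the cube given by $\xi_m+\xi_1=1$ and $\xi_t=\xi_{t+1}$ for the other even $t$.
Likewise, $G$ is the cube given by $\xi_1+\xi_2=\xi_{m-1}+\xi_m=1$ and $\xi_t=\xi_{t+1}$ for the other odd $t$.
These faces form a parity obstruction on $I$, so $I$ is critical.
\end{proof}

Note that minimality cannot be dropped from Theorem~\ref{thm:main}.
For $S=\{000,011,101,110\}$, every projection onto two coordinates is onto $\{0,1\}^2$.
By Lemma~\ref{lem:coupling}, the point $\frac12e\oplus\frac12e\oplus0$ therefore lies in $D_I$ whenever $\abs{I}=2$.
It does not lie in $D$, since no two members of $S$ sum to $e$.
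Hence, $D$ has a facet whose support has size three.

\section{The Diameter Polytope of the LOP}\label{sec:lop}
In the linear ordering problem (LOP) on $n\geq2$ items, $S$ consists of the incidence vectors of the orderings of $[n]$, where $x_{ab}=1$ if and only if $a$ precedes $b$.
Thus, $x_{ba}=1-x_{ab}$.
A computation in~\cite{CCP} shows that all facets of $D$ are basic for $n\leq3$, while the case $n=4$ was too large to compute.
The following result settles every $n$.

\begin{proposition}\label{prop:lop}
All facets of the diameter polytope of the LOP are basic if and only if $n\leq3$.
For $n\geq4$ and distinct $a,b,c,d\in[n]$, the following inequality defines a facet:
\[
x_{ab}+x_{bc}+x_{cd}+x_{da}+y_{ca}+y_{ab}+y_{bd}-z_{ab}-z_{cd}\leq5 .
\]
\end{proposition}
\begin{proof}
For $n=2$, $P$ is a segment.
For $n=3$, it is given in the coordinates $x_{12},x_{23},x_{31}\in[0,1]$ by $1\leq x_{12}+x_{23}+x_{31}\leq2$.
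Its edge directions have the form $\pm e_i$ or $e_i-e_j$, and the other rows of the edge matrix are the negatives of these three.
In both cases, Corollary~\ref{cor:tu} applies.

Let $n\geq4$ and, without loss of generality, $(a,b,c,d)=(1,2,3,4)$.
We apply Corollary~\ref{cor:two} to the indices $12$ and $34$, with
\[
g(x):=x_{14}+x_{32}\qquad\text{and}\qquad h(x):=x_{12}-x_{13}-x_{42}.
\]
No ordering has $x_{12}=x_{23}=x_{34}=x_{41}=1$, so $x_{12}x_{34}\leq g(x)$ on $S$.
Equality holds for all linear extensions of the partial order with relations $4<1$ and $2<3$.
Any two incomparable items are adjacent in some linear extension, and swapping them changes only their own variables.
Hence, these extensions span the subspace of $\aff P$ given by $x_{14}=x_{32}=0$.
The orderings that begin with $1,2,3,4$ and with $3,4,1,2$ are also tight, and they have $(x_{14},x_{32})=(1,0)$ and $(0,1)$.
So, the tight orderings span $\aff P$.
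The midpoint $p$ of orderings that begin with $4,1,2,3$ and with $2,3,4,1$ has $p_{12}=p_{34}=\frac12$ and $g(p)=0$.

Exchanging the labels $3$ and $4$ turns the bound into $x_{12}(1-x_{34})\leq x_{13}+x_{42}$, that is, $h(x)\leq x_{12}x_{34}$.
It turns $p$ into a point $q$ with $q_{12}=q_{34}=h(q)=\frac12$.
Thus, (a) and (b) of Corollary~\ref{cor:two} hold, and~\eqref{eq:two} is the stated inequality.
\end{proof}

\section{The Diameter Polytope of the Symmetric TSP}\label{sec:tsp}
In the symmetric traveling salesman problem (TSP) on $n\geq3$ cities, $S$ consists of the edge incidence vectors of the tours of $K_n$.
We use a theorem of Gr\"otschel and Padberg~\cite{GP}: if $n\geq4$ and $U\subseteq[n]$ satisfies $2\leq\abs{U}\leq n-2$, then the tours with exactly $\abs{U}-1$ edges inside $U$ are the vertices of a facet of $P$.

For $n=4$, two additional facets are reported in~\cite[Section 5]{CCP}, namely $x_{12}+x_{13}+y_{12}+y_{24}+z_f\geq3$ for $f\in\{14,23\}$.
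These are in fact basic.
Indeed, for $n=4$, we have $x_{12}+x_{13}=2-x_f$ and $y_{12}+y_{24}=2-y_f$, so they reduce to $x_f+y_f-z_f\leq1$.
Non-basic facets first appear at $n=5$.

\begin{proposition}\label{prop:tsp}
All facets of the diameter polytope of the symmetric TSP are basic if and only if $n\leq4$.
For $n\geq5$ and any labeling of the cities, the following inequality defines a facet:
\[
x_{12}+x_{13}+x_{23}+2y_{12}+y_{13}+y_{14}+y_{23}+2y_{24}-z_{12}-z_{13}\leq6 .
\]
\end{proposition}
\begin{proof}
For $n=3$, $D$ is a point.
For $n=4$, the edge directions of $P$ have the form $e_i-e_j$ in the coordinates $x_{12},x_{13},x_{14}$, and the other coordinates repeat these.
So, Corollary~\ref{cor:tu} applies.

For $n\geq5$, we apply Corollary~\ref{cor:two} to the indices $12$ and $13$, with
\[
g(x):=1-x_{23}\qquad\text{and}\qquad h(x):=2x_{12}+x_{13}+x_{14}+x_{23}+2x_{24}-4 .
\]
We write paths as sequences of cities.
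A tour contains no triangle, so $x_{12}x_{13}\leq g(x)$.
Equality holds on the facet $x_{23}=1$ and at any tour containing the path $213$, and these tours span $\aff P$.
For $p$, take the midpoint of tours containing $123$ and $132$.

Let $U:=\{1,2,3,4\}$.
A tour has at most three edges inside $U$, so $h\leq1$, with equality only if it contains the path $3124$.
Hence, $h(x)\leq x_{12}x_{13}$ on $S$.
Equality holds for every tour containing one of the paths
\begin{equation}\label{eq:paths}
1423,\quad 3142,\quad 1324,\quad 3124,\quad 4123,\quad 1243 .
\end{equation}
For $q$, take the midpoint of tours containing $3124$ and $1423$.
It remains to show that the tours that are tight for $h$ span $\aff P$.

First, the incidence vectors of the paths in~\eqref{eq:paths} form a basis of $\mathbb{R}^6$.
Indeed, let $\gamma$ be orthogonal to them.
The first three give $\gamma_{13}=\gamma_{14}=\gamma_{23}=-\frac12\gamma_{24}$.
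The last three then give, in turn, $\gamma_{12}=\gamma_{13}$, $\gamma_{13}=0$, and $\gamma_{34}=0$.

Now, consider an affine function that vanishes on the tight tours.
Since every tour has $n$ edges, we can write it as $c^Tx$.
Fix a Hamiltonian path $T$ on $[n]\setminus U$ with ends $k$ and $l$, where $k=l$ if $n=5$.
A Hamiltonian path $\rho$ on $U$ from $a$ to $b$ combines with $T$ into a tour of value
\[
c(\rho)+c(T)+c_{ak}+c_{bl}.
\]
For the paths in~\eqref{eq:paths}, this value is zero in both orientations, so $c_{al}-c_{ak}=c_{bl}-c_{bk}$.
Their pairs of ends include $13$, $23$, and $34$.
Hence, $\kappa:=c_{al}-c_{ak}$ is the same for all $a\in U$, and the value for an arbitrary $\rho$ is
\[
c(\rho)+c(T)+\kappa+\sum_{a\in U}c_{ak}\left(2-\deg_\rho a\right).
\]
Since $\rho$ has three edges, this is a linear function of its incidence vector.
It vanishes on a basis, so it vanishes for all $\rho$.
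As $T$ is arbitrary, $c^Tx=0$ for every tour with three edges inside $U$.

For $n=5$, these are all the tours.
For $n\geq6$, they are the vertices of a facet of $P$, and the tight tour $(1,2,4,5,3,6,\ldots,n)$ lies outside that facet.
In both cases, $c^Tx=0$ on $P$.
Thus, Corollary~\ref{cor:two} applies, and~\eqref{eq:two} is the stated inequality.
\end{proof}

\section{Conclusion}
The dimension and the basic facets of the diameter polytope can be determined for every feasible binary program (Theorems~\ref{thm:dim} and~\ref{thm:basic}).
Further facets exist exactly when two faces of the given polytope form a parity obstruction (Theorem~\ref{thm:complete}).
Those of minimal support are the parity inequalities of Theorem~\ref{thm:main}, and every positive even support size occurs (Propositions~\ref{prop:sharp} and~\ref{prop:lop}).
For the LOP and the symmetric TSP, non-basic facets exist precisely for $n\geq4$ and $n\geq5$, respectively.

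We have not classified the facets whose support properly contains a critical set, and the example after Proposition~\ref{prop:sharp} shows that they can behave differently.
Describing them for supports of size three is a natural next step.
It would also be interesting to know what replaces the parity obstruction when three or more solutions are sought.

\begin{thebibliography}{99}

\bibitem{Boland}
N.~Boland, S.~S. Dey, T.~Kalinowski, M.~Molinaro, and F.~Rigterink.
\newblock Bounding the gap between the {McCormick} relaxation and the convex hull for bilinear functions.
\newblock {\em Math. Program.}, 162:523--535, 2017.

\bibitem{Buchheim}
C.~Buchheim and L.~Klein.
\newblock Combinatorial optimization with one quadratic term: spanning trees and forests.
\newblock {\em Discrete Appl. Math.}, 177:34--52, 2014.

\bibitem{CCP}
T.~R. Cameron, S.~Charmot, and J.~Pulaj.
\newblock Diameter polytopes of feasible binary programs.
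\newblock arXiv:2008.06844, 2020.

\bibitem{Camion}
P.~Camion.
\newblock Characterization of totally unimodular matrices.
\newblock {\em Proc. Amer. Math. Soc.}, 16:1068--1073, 1965.

\bibitem{Danilov}
V.~I. Danilov and G.~A. Koshevoy.
\newblock Discrete convexity and unimodularity---{I}.
\newblock {\em Adv. Math.}, 189:301--324, 2004.

\bibitem{Edmonds}
J.~Edmonds.
\newblock Submodular functions, matroids, and certain polyhedra.
\newblock In {\em Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, New York, 1970.

\bibitem{Fine}
A.~Fine.
\newblock Hidden variables, joint probability, and the {Bell} inequalities.
\newblock {\em Phys. Rev. Lett.}, 48:291--295, 1982.

\bibitem{Ghouila}
A.~Ghouila-Houri.
\newblock Caract\'erisation des matrices totalement unimodulaires.
\newblock {\em C. R. Acad. Sci. Paris}, 254:1192--1194, 1962.

\bibitem{GP}
M.~Gr\"otschel and M.~W. Padberg.
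\newblock On the symmetric travelling salesman problem {I} and {II}.
\newblock {\em Math. Program.}, 16:265--280 and 281--302, 1979.

\bibitem{Iwamasa}
Y.~Iwamasa and K.~Takazawa.
\newblock Optimal matroid bases with intersection constraints: valuated matroids, {M}-convex functions, and their applications.
\newblock arXiv:2003.02424, 2020.

\bibitem{Lendl}
S.~Lendl, A.~\'Custi\'c, and A.~P. Punnen.
\newblock Combinatorial optimization problems with interaction costs: complexity and solvable cases.
\newblock arXiv:1707.02428, 2017.

\bibitem{Misener}
R.~Misener, J.~B. Smadbeck, and C.~A. Floudas.
\newblock Dynamically generated cutting planes for mixed-integer quadratically constrained quadratic programs and their incorporation into {GloMIQO}~2.
\newblock {\em Optim. Methods Softw.}, 30(1):215--249, 2015.

\bibitem{Padberg}
M.~Padberg.
\newblock The {Boolean} quadric polytope: some characteristics, facets and relatives.
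\newblock {\em Math. Program.}, 45:139--172, 1989.

\end{thebibliography}

\end{document}
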